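\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\z}{\mathbf z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{The Simulation Complexity of Decision Boundaries\\ in Structured Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal policy of a monotone dynamic program can be far simpler than its value function, and \citet{pokou} has proposed that the cost of learning such a policy is governed by its decision boundary. This paper determines how far that proposal extends to data obtained from a simulator. We construct two-action Markov decision processes on $[0,1]^d$ with a linear reward, stochastically monotone transitions, and an affine increasing difference of optimal action values. The decision boundary is one hyperplane, and fewer than $d$ queries to the optimal policy identify it. Learning it from a simulator requires $2^{\Omega(d)}$ calls, although the horizon and the inverse accuracy are polynomial in $d$. The exponent is optimal up to a logarithmic factor. We then show that one further classical hypothesis, supermodularity of the transition kernel, reduces the dependence on the dimension to $\widetilde O(d^3)$, with no approximation assumption on the value function. Increasing differences of the action values and increasing differences of the dynamics thus lead to the same boundary geometry but to exponentially different learning problems.
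\end{abstract}

\section{Introduction}
\label{sec:intro}

Structural results in dynamic programming describe an optimal policy without computing its value. Monotonicity and increasing differences show that the policy switches along ordered surfaces, and convexity restricts the shape of those surfaces. The description that results may need only a few parameters, even when the value function is a complicated function of many variables.

\citet{pokou} calls this phenomenon \emph{decision compression} and draws two consequences from it. The first is that compression makes large problems scalable. The second, the Boundary Sample Complexity Principle, is that the number of observations needed to recover the policy is controlled by the number $C_B$ of interfaces between action regions. The experiments in that paper query the optimal policy. Its observation model is broader and explicitly admits simulation. This case matters most in applications, where a simulator is usually available and the optimal policy is the unknown.

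We ask whether structure and a simple boundary make learning from a simulator efficient. The question is sharpest when $C_B=1$ and the boundary is a hyperplane. The answer depends on where increasing differences are assumed. They can be imposed on the optimal action values, as in \citet{pokou}, or on the transition kernel, as in the classical sufficient conditions. For two actions on $[0,1]^d$, with horizon and inverse accuracy bounded by a suitable polynomial in $d$, we obtain the following worst-case bounds.

\begin{center}
\begin{tabular}{lll}
\toprule
Hypotheses & Simulator calls & Result\\
\midrule
Monotone model, affine increasing differences & at least $2^{\Omega(d)}$ & Theorem~\ref{thm:lower}\\
 & at most $2^{O(d\log d)}$ & Corollary~\ref{cor:cover}\\
The same, with a supermodular kernel & at most $d^{O(1)}$ & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{center}

The classical theory has four primitive conditions: rewards and transitions should each be monotone and supermodular. Our hard instances satisfy three of them, as well as the conclusion that the four are designed to give. The lower bound also persists when the learner may make $cd$ queries to the optimal policy, for a small constant $c>0$.

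Two arguments carry the results. The first embeds a hard problem in a process that is monotone on the \emph{whole} cube, so that no state reveals much about the hidden hyperplane. The second shows that under a supermodular kernel the Bellman equation contracts the slopes of the action differences in $\ell_1$. Only one intercept per adjacent pair of actions then has to be searched for.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:source}--\ref{sec:lower} prove the lower bound. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:conclusion} records what remains open.

\section{Related Literature and Positioning}
\label{sec:related}

\subsection{Monotone Dynamic Programs}

Primitive conditions for monotone optimal policies are developed by \citet{serfozo}, \citet{puterman}, and \citet{topkis}. Simulation methods that exploit such structure include monotone approximate dynamic programming \citep{jiangpowell} and search over threshold policies \citep{krishnamurthy}. These works mainly concern existence and convergence. We know of no earlier result that separates increasing differences of the action values from supermodularity of the kernel in terms of sample complexity.

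\subsection{Lower Bounds for Planning}

When $Q^*$ is linear in $d$ known features, \citet{was} prove a $2^{\Omega(\min\{d,H\})}$ lower bound at horizon $H$, using exponentially many actions. \citet{wsg} obtain $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with polynomially many actions. If $V^*$ is linear and the number of actions is fixed, polynomially many calls suffice \citep{tensorplan}. \citet{du} give exponential bounds when only the optimal policy is linear. \citet{amortila} study simulation combined with expert queries. With polynomially many simulator calls and a growing action set, they show that $\widetilde\Omega(\sqrt d)$ expert queries are necessary for linear values, and $\widetilde\Omega(d)$ for linear policies.

None of these results requires an order structure. Order hypotheses can be made vacuous by taking the state space to be an antichain, but on a cube they are real constraints. The learner may query any point. At each point the hidden affine function must arise from the dynamics without being observable, and monotonicity ties these dynamics to those of the hard states. Meeting these constraints is the contribution of our lower bound. Section~\ref{sec:source} supplies a self-contained source of hardness in the form that the embedding needs.

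\subsection{Borrowed Techniques}

Hiding a parameter in rewards that look the same for almost all of its values is the mechanism of \citet{was} and \citet{wsg}. We also use a Gilbert--Varshamov counting argument and potential-based reward shaping \citep{ng}. The upper bound writes the value through a reference action and action-value differences, as in the dynamic discrete choice literature that follows \citet{hotz}. Contraction of interpolated value iteration in the supremum norm goes back to \citet{gordon} and \citet{tvr}; our contraction acts on slopes and comes from supermodularity. The final selection step is a minimum-distance tournament in the style of \citet{devroye}.

\section{Structured Programs and Observations}
\label{sec:model}

\subsection{Structural Assumptions}

The state space is $\mathcal S=[0,1]^d$ with the coordinatewise order $\preceq$, and the action space is $\mathcal A=\{0,\dots,m\}$. Rewards $r(s,a)$ lie in $[0,1]$, the transition kernels are $P_a$, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. Functions on $\mathcal S$ are bounded and measurable, and ``increasing'' means nondecreasing. A kernel is \emph{monotone} if it maps increasing functions to increasing functions. We write
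\[
A^*(s,a)=Q^*(s,a)-Q^*(s,0).
\]

\begin{assumption}[Monotone Supermodular Rewards]
\label{ass:reward}
The functions $r(\cdot,a)$ and $r(\cdot,a)-r(\cdot,a-1)$ are increasing.
\end{assumption}

\begin{assumption}[Monotone Transitions]
\label{ass:mono}
Every $P_a$ is monotone.
\end{assumption}

\begin{assumption}[Affine Increasing Differences]
\label{ass:affine}
For $1\le a\le m$ there are $c_a^*\in\R$ and $\beta_a^*\in\R_+^d$ such that $Q^*(s,a)-Q^*(s,a-1)=c_a^*+\ip{\beta_a^*}{s}$ on $\mathcal S$.
\end{assumption}

\begin{assumption}[Supermodular Transitions]
\label{ass:super}
For $1\le a\le m$ and every increasing $f$, the function $(P_a-P_{a-1})f$ is increasing.
\end{assumption}

\citet{pokou} assumes that $Q^*(\cdot,a)-Q^*(\cdot,a')$ is convex for every pair of actions, which makes it affine. Assumption~\ref{ass:affine} is exactly this hypothesis together with increasing differences, and it implies convexity of the dominance regions. That paper also lists a submodularity inequality for $Q^*$, which is the reverse of its increasing-differences inequality. Together the two force all action differences to be constant, so we retain only increasing differences.

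\subsection{Observation Model}

A \emph{simulator call} at any pair $(s,a)$ returns $r(s,a)$ and an independent draw from $P_a(s,\cdot)$. A \emph{policy query} at $s$ returns $\pi^*(s)$, the largest optimal action. Learners may be adaptive and randomized. A policy $\pi:\mathcal S\to\mathcal A$ is $\varepsilon$\emph{-optimal} if $V^\pi\ge V^*-\varepsilon$ everywhere.

The Euclidean norm is $\|\cdot\|$, the coordinatewise maximum and minimum are $\vee$ and $\wedge$, and $t^+=\max\{t,0\}$. The \emph{random rounding} of a vector $x$ has coordinates $\lfloor x_i+U_i\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. It has mean $x$ and defines a monotone kernel. All asymptotic constants are absolute.

\section{Self-Financing Families}
\label{sec:source}

Think of $\ip w\theta$ as an amount owed to a decision maker who knows $\theta$. We wish to repay it without revealing $\theta$, by offering a choice between two smaller debts.

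\begin{definition}[Self-Financing Family]
\label{def:sf}
Let $\Theta\subseteq\{0,1\}^k$. A function on $\Theta$ is $\delta$\emph{-constant} if it takes one value at all but at most $\delta|\Theta|$ points. The set $\Theta$ is $(L,\delta)$\emph{-self-financing} if, for every $R\ge9L^2$ and every $w\in\R^k$ with $\|w\|\le R$, there is a random triple $(u,y,t)\in\Z^k\times\Z^k\times\Z$ such that
\begin{equation}
\|u\|,\ \|u+y\|\le R-1,\qquad \|y\|,\ |t|\le 2L,
\label{eq:triple}
\end{equation}
and such that the following function is $\delta$-constant:
\begin{equation}
\theta\longmapsto \E\bigl[\ip u\theta+(\ip y\theta+t)^+\bigr]-\ip w\theta .
\label{eq:sf}
\end{equation}
\end{definition}

\subsection{The Hidden Parameters}

Let $p$ be a large integer. There is a linear code in $\mathbb F_3^{8p}$ of dimension $4p$ such that both the code and its dual have minimum distance greater than $p$. Indeed, at most $(16e)^p$ vectors have weight at most $p$. Each nonzero one lies in a uniformly random subspace of dimension $4p$ with probability at most $81^{-p}$, and the same is true of the dual subspace. Finally, $2(16e/81)^p<1$.

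Put $k=24p$. Replace each symbol of a codeword by its indicator vector in $\{0,1\}^3$, called a \emph{block}, and let $\Theta\subseteq\{0,1\}^k$ be the resulting set. Then $|\Theta|=81^p$, and the two distance conditions give the following properties.
\begin{enumerate}
\item[(P1)] Any $p$ symbols of a uniform codeword are independent and uniform.
\item[(P2)] Any $p$ symbols of a codeword are $\mathbb F_3$-linear functions of the remaining symbols.
\item[(P3)] Distinct elements of $\Theta$ differ in more than $k/12$ coordinates.
\end{enumerate}
Let $E_0\subseteq\R^k$ be the subspace of vectors whose entries sum to zero in every block.

\subsection{A Directional Identity}

\begin{lemma}[Directional Identity]
\label{lem:dir}
There is an integer $L$ with $k\le L\le p^{O(1)}$ that has the following property. For every unit vector $\nu\in E_0$ there are a random pair $(Y,T)\in\Z^k\times\Z$ and a vector $b\in\R^k$, with $\|Y\|,|T|,\|b\|\le L$, such that
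\begin{enumerate}
\item[(i)] $\theta\mapsto\E|\ip Y\theta+T|-\ip b\theta$ is $e^{-p/72}$-constant;
\item[(ii)] $\ip b\nu-\E|\ip Y\nu|\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_i$ be the largest entry of $\nu$ in block $i$, and number the blocks so that $\mu_1\ge\mu_2\ge\cdots$. Let $\xi_i$ be a coordinate function of block $i$ with $\xi_i(\nu)=\mu_i$. The entries of $\nu$ in block $i$ lie in $[-2\mu_i,\mu_i]$, so $1/(2\sqrt k)\le\mu_1\le1$.

It suffices to find affine forms $f_1,\dots,f_M$ with integer coefficients and a linear form $b_0$, with $M$ and all coefficients of size $p^{O(1)}$, such that $\sum_l|f_l|-b_0$ is $e^{-p/72}$-constant and
\begin{equation}
b_0(\nu)-\sum_l|f_l(\nu)-f_l(0)|\ge\mu_1 .
\label{eq:gain}
\end{equation}
One then takes $\ip Y\cdot+T=2k^2Mf_l$ with $l$ uniform, and $b=2k^2b_0$.

We use one elementary identity. For a function $\phi$ on $\{0,\dots,n\}$, put $\phi''(l)=\phi(l+1)-2\phi(l)+\phi(l-1)$ and $\alpha=\phi(1)-\phi(0)+\phi(n)-\phi(n-1)$. Then
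\begin{equation}
\sum_{l=1}^{n-1}\phi''(l)\,|S-l|=2\phi(S)-\alpha S+\mathrm{const},\qquad S\in\{0,\dots,n\},
\label{eq:hinge}
\end{equation}
because the two sides have the same second differences and the same first difference at $0$.

\emph{Case 1: $\mu_p\ge p^{-3}$.} Let $S=\xi_1+\dots+\xi_p$ and $n=\lceil5p/12\rceil$. By (P1), $S$ is binomial with parameters $p$ and $1/3$. Hoeffding's inequality gives $S\le n$ outside a fraction $e^{-p/72}$ of $\Theta$. Take the forms
\[
\xi_i-p^3\xi_j\quad(1\le i<j\le p),\qquad S-l\quad(1\le l<n).
\]
On $\Theta$ we have $|\xi_i-p^3\xi_j|=\xi_i+p^3\xi_j-2\xi_i\xi_j$ and $2\sum_{i<j}\xi_i\xi_j=S^2-S$. When $S\le n$, identity \eqref{eq:hinge} with $\phi(S)=S^2/2$ gives $\sum_l|S-l|=S^2-nS+\mathrm{const}$. The quadratic terms cancel, so we may take
\[
b_0=\sum_{i<j}(\xi_i+p^3\xi_j)-(n-1)S .
\]
Since $p^3\mu_j\ge1\ge\mu_i$, the pair $i<j$ contributes $2\mu_i\ge\mu_i+\mu_j$ to the left side of \eqref{eq:gain}. That side is therefore at least
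\[
\bigl(p-1-2(n-1)\bigr)\sum_{i\le p}\mu_i\ \ge\ (p/6-1)\mu_1\ \ge\ \mu_1 .
\]

\emph{Case 2: $\mu_p<p^{-3}$.} Let $I$ be the set of coordinates outside the first $p$ blocks, so that $|\nu_j|\le2p^{-3}$ for $j\in I$. By (P2), there are weights $g_j\in\{0,1,2\}$ such that the first symbol of every codeword is the residue modulo $3$ of $S=\sum_{j\in I}g_j\theta_j$. Thus $\xi_1=F(S)$ on $\Theta$ for some function $F$ with values in $\{0,1\}$.

Put $n=16p$, $G=\sum_{j\in I}g_j$, and $\phi(S)=F(S)+S^2$. Then $0\le S\le n$ on $\Theta$, and $\phi''(l)\in\{0,\dots,4\}$. Take the forms
\[
\phi''(l)(S-l)\quad(1\le l<n),\qquad 2g_ig_j(\theta_i-\theta_j)\quad(i<j\text{ in }I).
\]
On $\Theta$, the absolute values of the second group sum to $2S(G-S)$. By \eqref{eq:hinge}, the sum over both groups differs by a constant from
\[
b_0=2\xi_1+(2G-\alpha)S .
\]
Here $G,n,|\alpha|=O(p)$. Apart from $2\xi_1$, all linear parts are supported on $I$ and have total $\ell_1$ norm $O(p^2)$. The left side of \eqref{eq:gain} is thus at least $2\mu_1-O(1/p)$, which exceeds $\mu_1$ for large $p$.
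\end{proof}

\begin{proposition}[Existence of Self-Financing Families]
\label{prop:sf}
The set $\Theta$ is $(L,e^{-p/72})$-self-financing.
\end{proposition}

\begin{proof}
Projecting $w$ onto $E_0$ does not increase its norm and changes $\ip w\theta$ by a constant. We may therefore assume $w\in E_0$. If $\|w\|<R/2$, let $u$ be the random rounding of $w$, and take $y=0$ and $t=0$.

Otherwise apply Lemma~\ref{lem:dir} to $\nu=w/\|w\|$, and put
\[
X=|\ip Y\nu|-\E|\ip Y\nu|,\qquad v_\pm=-b-X\nu\pm Y .
\]
For every outcome, $\ip{v_\pm}\nu\le-k$ and $\|v_\pm\|\le3L$. Hence
\[
\|w+v_\pm\|\le\bigl(\|w\|^2-2k\|w\|+9L^2\bigr)^{1/2}\le\|w\|-k+\frac{9L^2}{2\|w\|}\le R-k+1 .
\]
Let $u$ be the random rounding of $w+v_-$, and let $y=2Y$ and $t=2T$. Rounding moves a vector by at most $\sqrt k\le k-2$, so \eqref{eq:triple} holds. Since $\E X=0$ and $(2z)^+=z+|z|$, the function \eqref{eq:sf} equals $\E T+\E|\ip Y\theta+T|-\ip b\theta$. This is $e^{-p/72}$-constant.
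\end{proof}

\section{Monotone Embedding}
\label{sec:embedding}

\subsection{The Embedding Theorem}

Let $\Theta\subseteq\{0,1\}^k$ be any $(L,\delta)$-self-financing set, where $L\ge k\ge48$ are integers. Put
\[
D=6k+2,\qquad Z=L^2,\qquad R=6ZD,\qquad \gamma=1-\frac1{2R},\qquad \gamma_0=1-\frac1R .
\]
Then $9L^2\le R\le Z^2$. We first work on the grid $\mathcal X=\{-3Z,\dots,3Z\}^D$, with real rewards. Let $\z=(Z,\dots,Z)$ and $\Sigma(x)=\sum_ix_i$, so that $|\Sigma|\le R/2$ on $\mathcal X$.

Let $\sigma$ exchange the two halves of $\R^D=\R^{3k+1}\times\R^{3k+1}$. For $\theta\in\Theta$ put $\eta=(\theta,1,0)\in\R^k\times\R\times\R^{2k}$ and $\vartheta=\frac12(\eta,-\eta)$, and define $\ell_\theta(x)=\ip\vartheta x$. Then
\begin{equation}
\ell_\theta(\z)=0,\qquad \ell_\theta(\sigma x)=-\ell_\theta(x).
\label{eq:sym}
\end{equation}

\begin{theorem}[Monotone Embedding Theorem]
\label{thm:embed}
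There are monotone kernels $P_0,P_1$ on $\mathcal X$, independent of $\theta$, and rewards $r_\theta$ with $|r_\theta|\le106R^6$, such that
\begin{enumerate}
\item[(i)] $r_\theta(\cdot,a)$ is increasing for all $\theta$ and $a$;
\item[(ii)] the optimal action values satisfy $Q_\theta(x,1)-Q_\theta(x,0)=\ell_\theta(x)+20R^4\,\Sigma(x)$ on $\mathcal X$;
\item[(iii)] for every $(x,a)$, the function $\theta\mapsto r_\theta(x,a)$ is $(D+1)\delta$-constant.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the regions.} Since $R\le Z^2$, there is an injection $\iota$ from $\{u\in\Z^k:\|u\|\le R\}$ into $\{-Z,\dots,Z\}^{2k}$. To each integer triple satisfying \eqref{eq:triple} assign the state
\[
x(u,y,t)=(h,-h),\qquad h=(y,t,\iota(u)).
\]
These states form the \emph{core} $\mathcal C$. They lie in $[-Z,Z]^D$ and satisfy $\Sigma=0$ and $\ell_\theta=\ip y\theta+t$. Define
\[
\mathcal U=\{x\in\mathcal X:x\succeq-\z,\ \Sigma(x)>0\},\qquad
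\mathcal L=\{x\in\mathcal X:x\preceq\z,\ \Sigma(x)<0\},
\]
and let $\mathcal N$ consist of the remaining states. Call $\mathcal L$, $\mathcal C\cup\mathcal N$, and $\mathcal U$ the lower, middle, and upper \emph{tiers}.

The set $\mathcal U$ is closed upward, and $\mathcal L$ is closed downward. A state strictly above a core state lies in $\mathcal U$, and a state strictly below one lies in $\mathcal L$. Consequently, if $x\preceq x'$ and $x\ne x'$, then either $x'$ is in a higher tier than $x$, or both states lie in the same one of $\mathcal L,\mathcal N,\mathcal U$.

\emph{Step 2: the kernels.} For $\|w\|\le R$, let $\Lambda(w)$ be the law of $x(u,y,t)$, where the triple is given by Definition~\ref{def:sf}. For each $i\le D$ choose $w_i\in\{0,\pm Re_1,\dots,\pm Re_k\}$ so that $\ip{w_i}\theta-2R\vartheta_i$ does not depend on $\theta$. For real $x\in[-3Z,3Z]^D$, define the probability measure
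\[
J(x)=\frac1D\sum_{i=1}^D\Bigl[\Bigl(\frac12+\frac{x_i}{6Z}\Bigr)\Lambda(w_i)+\Bigl(\frac12-\frac{x_i}{6Z}\Bigr)[-\z]\Bigr],
\]
where $[x]$ is the point mass at $x$. The kernel $J$ is monotone because $-\z$ lies below the core. Define maps $\Psi_a$ and kernels $K_a$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
State & $\Psi_0(x)$ & $\Psi_1(x)$ & $K_a(x)$\\
\midrule
$x\in\mathcal U$ & $\sigma(x\wedge\z)+2\z$ & $x\vee\z$ & $[\Psi_a(x)]$\\
$x=x(u,y,t)\in\mathcal C$ & $0$ & $0$ & $\Lambda\bigl((u+ay)/\gamma_0\bigr)$\\
$x\in\mathcal N$ & $0$ & $0$ & $J\bigl(ax/(2\gamma_0)\bigr)$\\
$x\in\mathcal L$ & $\sigma(x\wedge(-\z))$ & $(x\vee(-\z))-2\z$ & $[\sigma\Psi_a(x)]$\\
\bottomrule
\end{tabular}
\end{center}
These are well defined because $(R-1)/\gamma_0=R$ and $2\gamma_0\ge1$. On the lower, middle, and upper tiers, both $\Psi_a(x)$ and the support of $K_a(x)$ lie respectively in
\[
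[-3Z,-Z]^D,\qquad[-Z,Z]^D,\qquad[Z,3Z]^D .
\]
Each of these boxes lies entirely below the next. Within each of $\mathcal L,\mathcal N,\mathcal U$ the formulas are monotone in $x$. By Step 1, $\Psi_a$ and $K_a$ are monotone on $\mathcal X$. So is the Markov kernel $P_a$ defined by
\begin{equation}
\gamma P_a(x)=\gamma_0K_a(x)+\frac1{2R}\,J(\Psi_a(x)).
\label{eq:kernel}
\end{equation}

\emph{Step 3: the hidden part of the value.} Put
\[
q_\theta(x,a)=
\begin{cases}
\ell_\theta(\Psi_a(x)), & x\in\mathcal U\cup\mathcal L,\\
\ip u\theta+a(\ip y\theta+t), & x=x(u,y,t)\in\mathcal C,\\
a\,\ell_\theta(x), & x\in\mathcal N .
\end{cases}
\]
Then $|q_\theta|\le R^2$. From \eqref{eq:sym} and the identity $(x\vee x')+(x\wedge x')=x+x'$ we get
\begin{equation}
q_\theta(x,1)-q_\theta(x,0)=\ell_\theta(x)\qquad\text{for all }x\in\mathcal X .
\label{eq:qdiff}
\end{equation}
Let $v_\theta(x)$ equal $q_\theta(x,1)$ if $\Sigma(x)>0$, equal $q_\theta(x,0)$ if $\Sigma(x)<0$, and equal the larger of the two if $\Sigma(x)=0$. We claim that, for fixed $(x,a)$, the residual
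\[
e_\theta(x,a)=q_\theta(x,a)-\gamma P_av_\theta(x)
\]
is $(D+1)\delta$-constant.

The measure $P_a(x)$ involves at most $D+1$ laws $\Lambda(w)$. Remove their exceptional sets from $\Theta$, and write $\simeq$ for equality up to a term independent of $\theta$ on the rest. For these laws, \eqref{eq:sf} gives $\int v_\theta\,d\Lambda(w)\simeq\ip w\theta$. Since $v_\theta(-\z)=0$ and $\sum_i\vartheta_i=0$, for every $x'$ we have
\[
Jv_\theta(x')\simeq\frac1D\sum_i\Bigl(\frac12+\frac{x_i'}{6Z}\Bigr)2R\vartheta_i=2\ell_\theta(x').
\]
In particular, the second term of \eqref{eq:kernel} contributes a constant when $x$ is in the middle tier. The first term then gives $\gamma P_av_\theta(x)\simeq\ip{u+ay}\theta$ on $\mathcal C$, and $\gamma P_av_\theta(x)\simeq a\ell_\theta(x)$ on $\mathcal N$.

On the upper box $v_\theta=\ell_\theta$, and on the lower box $v_\theta=\ell_\theta\circ\sigma$. Thus, for $x\in\mathcal U\cup\mathcal L$,
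\[
\gamma P_av_\theta(x)\simeq\gamma_0\,\ell_\theta(\Psi_a(x))+\frac1R\,\ell_\theta(\Psi_a(x))=q_\theta(x,a).
\]
In all cases $e_\theta(x,a)\simeq0$, which proves the claim.

\emph{Step 4: a monotonizing potential.} Let $\lambda=5R^2$. We construct $B:\mathcal X\to\R$, independent of $\theta$, such that
\[
\rho(x,a)=B(x)+a\lambda\Sigma(x)-\gamma P_a(B+\lambda\Sigma^+)(x)
\]
satisfies
\begin{equation}
\rho(x',a)-\rho(x,a)\ge1\qquad\text{whenever }x\preceq x',\ x\ne x'.
\label{eq:strict}
\end{equation}

From a state outside $\mathcal U$, both actions lead to states with $\Sigma\le0$, which are again outside $\mathcal U$. On $\mathcal X\setminus\mathcal U$ put $B=\sum_{j\ge0}\gamma^jP_0^j\Sigma$. There $|B|\le R^2$, and
\[
\rho(\cdot,0)=\Sigma,\qquad \rho(\cdot,1)=5R^2\,\Sigma+(B-\gamma P_1B).
\]
The bracket is bounded by $2R^2$. Hence \eqref{eq:strict} holds on $\mathcal X\setminus\mathcal U$, and $|\rho|\le5R^3$ there.

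On $\mathcal U$ define $B$ by $B+\lambda\Sigma=16R^5+7R^3\Sigma$. By \eqref{eq:kernel},
\[
\rho(x,a)=16R^4+7R^3\bigl[\Sigma(x)-\gamma_0\Sigma(\Psi_a(x))\bigr]-(1-a)\lambda\Sigma(x)-\frac1{2R}JB(\Psi_a(x)).
\]
The last term is bounded by $R/2$, since $J$ is supported outside $\mathcal U$. Raising one coordinate of $x$ by one raises $\Sigma(\Psi_a(x))$ by at most one. It therefore raises $\rho$ by at least $7R^2-5R^2-R\ge1$, which gives \eqref{eq:strict} on $\mathcal U$. The same formula shows that $6R^4\le\rho\le26R^4$ on $\mathcal U$. Hence \eqref{eq:strict} also holds when $x\notin\mathcal U$ and $x'\in\mathcal U$.

\emph{Step 5: the rewards.} Define
\[
r_\theta=e_\theta+4R^2\rho,\qquad
Q_\theta(x,a)=q_\theta(x,a)+4R^2\bigl(B(x)+a\lambda\Sigma(x)\bigr).
\]
Since $|e_\theta|\le2R^2$, we have $|r_\theta|\le106R^6$, and \eqref{eq:strict} gives (i). Step 3 gives (iii). By \eqref{eq:qdiff}, $Q_\theta$ has the difference stated in (ii). That difference has the sign of $\Sigma(x)$ whenever $\Sigma(x)\ne0$, so
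\[
\max_aQ_\theta(\cdot,a)=v_\theta+4R^2(B+\lambda\Sigma^+).
\]
It follows that $Q_\theta(\cdot,a)=r_\theta(\cdot,a)+\gamma P_a\max_{a'}Q_\theta(\cdot,a')$. The Bellman equation has a unique solution, so $Q_\theta$ is the optimal action-value function.
\end{proof}

\subsection{Discussion}

A state above the core must have successors that dominate those of the core. The construction therefore lifts it into the upper box, which erases the part of the state below $\z$. Action $1$ records the part above $\z$. Action $0$ records the erased part with its sign reversed, and the difference recovers $\ell_\theta(x)$. Action $0$ is thus the more sensitive one at low states, and action $1$ at high states. This reversal is compatible with monotone transitions, but Assumption~\ref{ass:super} excludes it.

\section{Limits of Learning from Simulation}
\label{sec:lower}

\subsection{The Lower Bound}

\begin{theorem}[Simulation Lower Bound]
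\label{thm:lower}
There are constants $c_0,C_0>0$ with the following property. For every large $d$ there are a discount factor with $H\le d^{C_0}$, a finite family $(\mathcal M_\theta)_{\theta\in\Theta}$ of two-action processes on $[0,1]^d$ with reward $r(s,a)=s_d$, and a set $\mathcal T$ of fewer than $d$ states, such that:
\begin{enumerate}
\item[(i)] Every $\mathcal M_\theta$ satisfies Assumptions~\ref{ass:reward}--\ref{ass:affine}. Its decision boundary $\Gamma_\theta$ is a hyperplane section through the center of the cube.
\item[(ii)] The policy queries at $\mathcal T$ determine $\theta$.
\item[(iii)] Let $\theta$ be uniform. Suppose that a learner knows the family and makes at most $N$ simulator calls and $n$ policy queries. Then it achieves any prescribed one of the following goals with probability at most $2^n(N+1)e^{-c_0d}$:
\begin{enumerate}
\item[(a)] return a policy that agrees with $\pi^*$ on at least $23/24$ of $\mathcal T$;
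\item[(b)] return a $d^{-C_0}$-optimal policy;
\item[(c)] return a set within Hausdorff distance $d^{-C_0}$ of $\Gamma_\theta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p=\lfloor(d-3)/144\rfloor$ and apply Theorem~\ref{thm:embed} to the set of Proposition~\ref{prop:sf}. Then $D=144p+2<d$. The quantities $Z$, $H=2R$, and $M=106R^6$ are polynomial in $d$.

\emph{The processes.} For $s\in[0,1]^d$ let $\bar x(s)=(6Zs_i-3Z)_{i\le D}$, and let $\hat x$ be its random rounding. Under action $a$, draw $x'$ from $P_a(\hat x)$. The next state $s'$ has
\[
\bar x(s')=x',\qquad s'_d=\frac12+\frac{r_\theta(\hat x,a)}{2M},
\]
and its other coordinates are zero. Rounding and $P_a$ are monotone and $r_\theta(\cdot,a)$ is increasing, so this kernel is monotone. Since $x'$ is a grid point, substitution in the Bellman equation shows that
\[
Q^*(s,a)=s_d+\frac{\gamma H}2+\frac\gamma{2M}\,\E\,Q_\theta(\hat x,a).
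\]
Rounding is unbiased, and therefore
\begin{equation}
A^*(s,1)=\frac\gamma{2M}\Bigl(\ell_\theta(\bar x(s))+20R^4\,\Sigma(\bar x(s))\Bigr).
\label{eq:adv}
\end{equation}
This function is affine, increasing, and nonconstant, and it vanishes at the center. This proves (i).

\emph{Separation.} For $j\le k$ choose a state with $\bar x=(h,-h)$ and $h=(2e_j,-1,0)$, and let $\mathcal T$ consist of these $k$ states. At the $j$th one, \eqref{eq:adv} equals $\gamma(2\theta_j-1)/(2M)$, so the optimal action is $\theta_j$. This proves (ii).

For each goal in (iii), a given output succeeds for at most one $\theta$. For (a) this follows from (P3). For (b), choose $C_0$ so that $d^{-C_0}<\gamma/(2M)$; a successful policy must then be correct on all of $\mathcal T$. For (c), let $\theta\ne\theta'$ and pick $j$ with $\theta_j=0$ and $\theta'_j=1$. A state with $h=(e_j,0,0)$ lies on $\Gamma_\theta$. There the bracket in \eqref{eq:adv} equals $1$ for $\theta'$, and its gradient has norm $d^{O(1)}$. The Hausdorff distance between $\Gamma_\theta$ and $\Gamma_{\theta'}$ thus exceeds $2d^{-C_0}$ if $C_0$ is large.

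\emph{Information.} A simulator call is generated from randomness independent of $\theta$ and from one value $r_\theta(x,a)$. Fix that randomness and the learner's. What remains is a deterministic procedure that reads at most $N$ such values and $n$ further bits. Put $\delta'=(D+1)e^{-p/72}$. By Theorem~\ref{thm:embed}(iii), each $r_\theta(x,a)$ equals a default value $\bar r(x,a)$ outside a fraction $\delta'$ of $\Theta$.

For $\omega\in\{0,1\}^n$, run the procedure with the default values and with policy answers $\omega$, stopping it if it exceeds its budget. Let $\Theta_\omega$ be the set of parameters that disagree with a default value read in this run. Then $|\Theta_\omega|\le N\delta'|\Theta|$. If $\theta$ lies in no $\Theta_\omega$, induction on the queries shows that its true run is the default run for its own policy answers. These runs have at most $2^n$ outputs in total. The success probability is therefore at most
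\[
2^nN\delta'+2^n\,81^{-p}\le2^n(N+1)\delta' .
\]
Averaging over the fixed randomness proves (iii).
\end{proof}

\subsection{Discussion}

In the notation of \citet{pokou}, these policies have $C_B=1$, two convex action regions, and fragmentation index $1$. No nonconstant policy has smaller decision complexity. Even so, no version of the Boundary Sample Complexity Principle for simulation data can be polynomial in $d$, $H$, and $1/\varepsilon$ under Assumptions~\ref{ass:reward}--\ref{ass:affine}. A constant success probability requires $n+\log_2(N+1)=\Omega(d)$, while $n<d$ and $N=0$ suffice. Subexponentially many simulator calls therefore save at most a constant factor in policy queries.

\section{Learning under Supermodular Transitions}
\label{sec:upper}

We now allow $m+1$ actions and fix $\varepsilon,\delta\in(0,1/2)$. A \emph{candidate} is a function $A(s,a)$ that is affine in $s$ and has $A(\cdot,0)=0$. If $\|A-A^*\|_\infty\le\varepsilon$, then a policy $\pi$ that is greedy for $A$ satisfies $Q^*(s,\pi(s))\ge V^*(s)-2\varepsilon$. It is consequently $2H\varepsilon$-optimal, and it is correct wherever the action gap exceeds $2\varepsilon$. It thus suffices to approximate $A^*$.

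\subsection{Selection from a List}

\begin{lemma}[Selection]
\label{lem:select}
Suppose that a list of $n$ candidates contains one within $\varepsilon/(22H)$ of $A^*$ in the supremum norm. Then $n^3(H/\varepsilon)^{O(1)}\log(n/\delta)$ simulator calls suffice to select, with probability at least $1-\delta$, one within $\varepsilon$ of $A^*$.
\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/11$, and let $A^\circ$ be the good candidate. Its greedy policy is $\eta$-optimal. At a given pair $(s,a)$, estimate $Q^\pi(s,a)$ to accuracy $\eta$ for each of the $n$ greedy policies, using truncated rollouts. The largest estimate is within $2\eta$ of $Q^*(s,a)$. Hence $A^*(s,a)$ can be estimated to accuracy $4\eta$.

For each two candidates, choose a test pair $(s,a)$ at which their absolute difference is largest, and estimate $A^*$ there. Return the candidate $\widehat A$ whose largest discrepancy from these estimates is smallest. The discrepancy of $A^\circ$, and hence that of $\widehat A$, is at most $5\eta$. At their own test pair this gives $\|\widehat A-A^\circ\|_\infty\le10\eta$, so $\|\widehat A-A^*\|_\infty\le\varepsilon$. Hoeffding's inequality and a union bound over the $O(n^3)$ estimates give the stated cost.
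\end{proof}

\begin{corollary}[General Upper Bound]
\label{cor:cover}
Under Assumption~\ref{ass:affine}, $(H/\varepsilon)^{O(md)}\log(1/\delta)$ simulator calls suffice to approximate $A^*$ within $\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The candidates form a normed space of dimension $m(d+1)$, and $\|A^*\|_\infty\le H$. Apply Lemma~\ref{lem:select} to an $\varepsilon/(22H)$-net of the ball of radius $H$.
\end{proof}

In the regime of Theorem~\ref{thm:lower} this bound is $2^{O(d\log d)}$.

\subsection{Contraction of the Slopes}

For $c\in\R^m$ and $\beta\in\R_+^{m\times d}$, define
\[
A_{c,\beta}(s,a)=\sum_{b=1}^a\bigl(c_b+\ip{\beta_b}s\bigr),\qquad
\Phi_{c,\beta}=\max_aA_{c,\beta}(\cdot,a).
\]
With $G=\sum_{j\ge0}\gamma^jP_0^j$, put
\begin{equation}
Q_{c,\beta}(\cdot,a)=r(\cdot,a)+\gamma P_aG\bigl(r(\cdot,0)+\Phi_{c,\beta}\bigr).
\label{eq:Qcb}
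\end{equation}
Since $V^*=r(\cdot,0)+\gamma P_0V^*+\Phi_{c^*,\beta^*}$, we have $Q_{c^*,\beta^*}=Q^*$. Along the chain $s^j=e_1+\dots+e_j$, $0\le j\le d$, define the mixed differences
\[
T(c,\beta)_{a,j}=Q_{c,\beta}(s^j,a)-Q_{c,\beta}(s^j,a-1)-Q_{c,\beta}(s^{j-1},a)+Q_{c,\beta}(s^{j-1},a-1)
\]
for $1\le a\le m$ and $1\le j\le d$. Then $T(c^*,\beta^*)=\beta^*$. We write $\|\cdot\|_1$ for the sum of the absolute values of all entries.

\begin{proposition}[Slope Contraction]
\label{prop:contract}
Under Assumptions~\ref{ass:mono} and~\ref{ass:super}, for all $c,c'$ and all nonnegative $\beta,\beta'$,
\[
\|T(c',\beta')-T(c,\beta)\|_1\le\gamma\bigl(\|c'-c\|_1+\|\beta'-\beta\|_1\bigr).
\]
\end{proposition}

\begin{proof}
By the triangle inequality and symmetry, it suffices to raise one parameter $c_b$ or $\beta_{b,i}$ by $t>0$. This adds the function $\psi(s)=t$ or $\psi(s)=ts_i$ to $A_{c,\beta}(\cdot,a)$ for every $a\ge b$. The function
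\[
h=\max_{a\ge b}\ \min_{a'<b}\ \bigl(A_{c,\beta}(\cdot,a)-A_{c,\beta}(\cdot,a')\bigr)
\]
is increasing because $\beta\ge0$. The change in $\Phi_{c,\beta}$ is
\[
g=(h+\psi)^+-h^+=\min\{\psi,(h+\psi)^+\}.
\]
Hence $g$ is increasing with values in $[0,t]$, and $f=Gg$ is increasing by Assumption~\ref{ass:mono}.

The change in $T_{a,j}$ is the increment of $\gamma(P_a-P_{a-1})f$ from $s^{j-1}$ to $s^j$. It is nonnegative by Assumption~\ref{ass:super}. Write $\osc\varphi=\varphi(s^d)-\varphi(s^0)$. The $\ell_1$ norm of the change in $T$ then telescopes to
\[
\gamma\osc P_mf-\gamma\osc P_0f .
\]
Since $f(s^0)\le f\le f(s^d)$, we have $\osc P_mf\le\osc f$. The equation $f=g+\gamma P_0f$ gives $\gamma\osc P_0f=\osc f-\osc g$, and in particular $\osc f\ge\osc g$. The norm is therefore at most
\[
\osc g-(1-\gamma)\osc f\le\gamma\osc g\le\gamma t .\qedhere
\]
\end{proof}

\subsection{Learning Guarantee}

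\begin{theorem}[Supermodular Learning Theorem]
\label{thm:upper}
Under Assumptions~\ref{ass:mono}--\ref{ass:super}, there is a learner that makes no policy queries and at most
\[
d^3\log^2(d/\delta)\,(mH/\varepsilon)^{O(m)}
\]
simulator calls, and that returns $\widehat A$ with $\|\widehat A-A^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Since $0\le Q^*\le H$, we have $c^*\in[-H,H]^m$ and $\|\beta^*\|_1\le2H$. Put $\zeta=\varepsilon/(110H^2)$, and take a $\zeta$-net of $[-H,H]^m$ in $\ell_1$ with $(mH/\varepsilon)^{O(m)}$ points.

For each net point $c$, start from $\beta^0=0$ and perform $\lceil H\ln(1/\zeta)\rceil$ iterations. In iteration $l$, estimate $T(c,\beta^l)$ to accuracy $\zeta$ in $\ell_1$, and let $\beta^{l+1}$ be the entrywise positive part of the estimate. Discard $c$ if an iterate has norm greater than $5H$. Otherwise add the final $A_{c,\beta}$ to a list.

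Suppose that all estimates are accurate, and let $c$ be a net point with $\|c-c^*\|_1\le\zeta$. Taking positive parts does not increase the distance to $\beta^*\ge0$. Proposition~\ref{prop:contract} gives
\[
\|\beta^{l+1}-\beta^*\|_1\le\gamma\|\beta^l-\beta^*\|_1+2\zeta,
\qquad\text{so}\qquad
\|\beta^l-\beta^*\|_1\le2H\gamma^l+2H\zeta .
\]
This $c$ is never discarded, and its final slope error is at most $4H\zeta$. Its candidate lies within $5H\zeta=\varepsilon/(22H)$ of $A^*$. Lemma~\ref{lem:select}, with failure probability $\delta/2$, then supplies $\widehat A$.

It remains to count the calls. One iteration needs the $(d+1)(m+1)$ values $Q_{c,\beta}(s^j,a)$, each to accuracy $\zeta/(4md)$. By \eqref{eq:Qcb}, each is an expected discounted sum along a trajectory that takes action $a$ once and action $0$ afterward. The terms are $O(mH)$. Trajectories of length $O(H\log(mdH/\varepsilon))$ make the truncation error at most half the required accuracy. By Hoeffding's inequality, $d^2(mH/\varepsilon)^{O(1)}\log(d/\delta)$ trajectories per value make all estimates accurate with probability at least $1-\delta/2$. Multiplying these counts by the number of iterations and net points, and adding the cost of selection, gives the bound.
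\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:upper} makes no use of Assumption~\ref{ass:reward} and places no restriction on $Q^*(\cdot,0)$. The learner stores only coefficients of affine functions. For fixed $m$, its number of arithmetic operations is also polynomial, since the test pairs in Lemma~\ref{lem:select} are found by maximizing affine functions over a cube.

The theorem holds equally for submodular kernels, for which $(P_a-P_{a-1})f$ is decreasing whenever $f$ is increasing. The substitution $(s,a)\mapsto(s^d-s,m-a)$ preserves Assumptions~\ref{ass:mono} and~\ref{ass:affine} and turns this condition into Assumption~\ref{ass:super}. Two-action replacement models, in which action $1$ resets the state, have such kernels.

\section{Conclusion}
\label{sec:conclusion}

A simple decision boundary need not be learnable from a simulator, even when rewards and transitions are monotone, rewards are supermodular, and action differences are affine and increasing. Under these hypotheses, the worst-case cost of recovering one hyperplane is exponential in the dimension. Supermodularity of the kernel removes the dimension from the exponent and leaves only the number of actions there. In that setting the scalability proposed by \citet{pokou} holds in a quantitative form.

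Three questions remain. The bounds $2^{\Omega(d)}$ and $2^{O(d\log d)}$ differ by a logarithm in the exponent. The constant $C_0$ in Theorem~\ref{thm:lower} is large, and we have not determined the shortest horizon at which hardness appears. Finally, we do not know whether the exponential dependence on the number of actions in Theorem~\ref{thm:upper} is necessary.

\end{document}
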